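# Learning Mixtures of Translates of an Unknown Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uniform mixtures $\frac1k\sum_{j=1}^k\mathcal D_{\mu_j}$ of $k$ translates of a centered distribution $\mathcal D$ on $\mathbb R^d$, whose means are at distance at least $\Delta$ from one another. Qiao, Guruganesh, Rawat, Dubey and Zaheer [QGR+22] learn the means by dividing the Fourier transform of the mixture by that of $\mathcal D$. For Gaussians in low dimensions they show that the critical separation is about $d/\sqrt{\log k}$. Their algorithm must be given $\mathcal D$. We ask what separation is needed when $\mathcal D$ is unknown.

For an unknown sub-Gaussian $\mathcal D$, the answer is $\Theta(\sqrt{\min\{d,\log k\}})$. Below this threshold, different sets of means can produce the same mixture. Above it, the means can be learned to every accuracy $\epsilon$ at the parametric rate. In particular, at separation $C\sqrt d$ we give a polynomial-time algorithm that uses $O(kd\log k/\epsilon^2)$ samples. We also determine which tails make the problem solvable. In any fixed dimension, constant separation suffices under an exponential tail bound, while under heavier tails no separation suffices.

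The algorithms rest on two stability estimates for deconvolution by a separated point set. Their constants do not depend on the number of points.

## 1 Introduction

A location mixture describes a population whose groups share one shape and differ by a shift. Let $\mathcal D$ be a distribution on $\mathbb R^d$ with mean zero, and let $\mathcal D_\mu$ be its translate by $\mu$. We observe samples from
$$P=\frac1k\sum_{j=1}^k\mathcal D_{\mu_j}$$
and wish to estimate $\mu_1,\dots,\mu_k$ to accuracy $\epsilon$. The difficulty is governed by the separation $\Delta$, the smallest distance between two means.

For $\mathcal D=\mathcal N(0,I_d)$, polynomially many samples suffice once $\Delta$ reaches about $\sqrt{\log k}$ in high dimensions [RV17], and about $d/\sqrt{\log k}$ in low dimensions [QGR+22]. The method of [QGR+22] also handles Cauchy, logistic and Laplace components, among others. In each case it needs the exact Fourier transform of $\mathcal D$.

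Without knowing $\mathcal D$, one can still cluster the samples and average each cluster. Since the components overlap, the result has a bias that more samples do not remove. The bias is unavoidable if the components may have different shapes. For example, let point masses at $0$ and $\Delta$ exchange a fraction $e^{-\Delta^2/2}$ of their mass. For large $\Delta$ both remain sub-Gaussian and both means move, but the mixture stays the same. Hence an analysis that ignores the common shape needs $\Delta\gtrsim\sqrt{\log(1/\epsilon)}$.

This suggests a question. *If the components are translates of one unknown distribution, is there a separation, independent of $\epsilon$, at which the means can be learned? If so, how small can it be?* We answer the first part in terms of the tails of $\mathcal D$. For sub-Gaussian tails we answer the second part up to a constant factor.

### 1.1 Overview of Results

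A point set is *$\Delta$-separated* if its pairwise Euclidean distances are at least $\Delta$. Two sets of $k$ points are *$\epsilon$-close* if they can be matched so that all matched pairs are within distance $\epsilon$. Suppose that $Z\sim\mathcal D$ has mean zero and that
$$\Pr[|\theta\cdot Z|\ge t]\le 2e^{-t^p/2}\qquad\text{for all unit vectors }\theta\text{ and all }t\ge0 .$$
We call $\mathcal D$ *sub-Gaussian* if this holds with $p=2$, and *sub-exponential* if it holds with $p=1$. Every centered log-concave distribution with covariance at most $I_d$ is sub-exponential [LV07]. We assume no symmetry, no density, and nothing about the Fourier transform.

**Theorem 1.1 (Upper bound, informal).** *Let $\mathcal D$ be an unknown sub-Gaussian distribution, and let $\Delta\ge C\sqrt{\min\{d,\log k\}}$. For every $\epsilon>0$, the means can be learned to accuracy $\epsilon$ from $\mathrm{poly}(k,d)/\epsilon^2$ samples. If $\Delta\ge C\sqrt d$, then $O(kd\log k/\epsilon^2)$ samples and polynomial time suffice.*

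Even Gaussian samples that are labeled by their components require $\Omega(kd/\epsilon^2)$ draws. So the second bound is optimal up to the factor $\log k$. The separation is optimal as well.

**Theorem 1.2 (Lower bound, informal).** *Let $k$ be a power of two, and let $\Delta=c\sqrt{\min\{d,\log k\}}$. There is a distribution $P$ with two representations as a mixture of $k$ translates of a sub-Gaussian distribution, whose sets of means are $\Delta$-separated and not $(\Delta/2)$-close.*

In high dimensions, then, the threshold for an unknown sub-Gaussian shape is the same as for a known Gaussian. In low dimensions it is $\sqrt d$. The improvement from $\sqrt d$ to roughly $d/\sqrt{\log k}$ in [QGR+22] is impossible when only a tail bound is known.

Our third result says how far the tail assumption can be relaxed.

**Theorem 1.3 (Exponential tails are the boundary, informal).** *If $\mathcal D$ is unknown and sub-exponential, then separation $Cd\log^2(2d)$ and $\tilde O(k/\epsilon^2)\cdot\mathrm{poly}(d)$ samples suffice for all $k$ and $\epsilon$. If the tails may decay like $e^{-t^p}$ with $p<1$, then the means are not identifiable at any separation, even for $k=3$ and $d=1$.*

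The formal statements are Theorems 2.1, D.1 and D.2. Table 1 compares them with the known-Gaussian case.

| Knowledge of $\mathcal D$ | Sufficient separation | Insufficient separation |
|---|---|---|
| $\mathcal N(0,I_d)$, low dimensions [QGR+22] | $\frac{d}{\sqrt{\log k}}\,\mathrm{poly}(\log\log k)$ | $o(d/\sqrt{\log k})$ |
| Sub-Gaussian | $C\sqrt{\min\{d,\log k\}}$ | $c\sqrt{\min\{d,\log k\}}$ |
| Sub-exponential | $Cd\log^2(2d)$ | $c\sqrt{\min\{d,\log k\}}$ |
| Tails $e^{-t^p}$ with $p<1$ | none | every $\Delta$ |

*Table 1: Separation needed to learn the means. In the last three rows the separation is not allowed to depend on the accuracy.*

**Limitations of our work.** We assume equal weights, a known $k$, and a known scale in the tail bound. When $\sqrt{\log k}\lesssim\Delta\ll\sqrt d$, we bound only the sample complexity. For sub-exponential tails, the upper and lower bounds depend differently on $d$. The lower bounds need $k$ to have a suitable divisor, and we do not know whether the threshold is smaller for prime $k$.

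### 1.2 Proof Overview

Clustering gives estimates $x_1,\dots,x_k$ with error $\eta\le1$. We show how to halve the error, and then repeat.

**The bias of clustering.** Let $f$ be the density of $\mathcal D$ after Gaussian smoothing. Averaging over the Voronoi cell of $x_j$ has a bias of the form $\int gf$. The function $g$ is known, and it vanishes on a ball of radius about $\Delta$ around the origin. To cancel the bias we need the tails of $f$, with an error proportional to $\eta$.

The data give us $H(y)=\sum_if(y-x_i)$ up to an error of that order. So we must deconvolve by the point set $\{x_i\}$, whereas [QGR+22] deconvolve by $\mathcal D$. The obstacle is that the Fourier transform of a point set can vanish. Moreover, to get a separation independent of $k$, we cannot lose any factor that grows with $k$.

**Walking away from the convex hull.** To evaluate $f(v)$, let $x_*$ be the point that is extreme in the direction $v$. Then
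$$f(v)=H(v+x_*)-\sum_{x_i\ne x_*}f(v+x_*-x_i).$$
Since $v\cdot(x_*-x_i)\ge0$, each new argument has squared norm at least $\|v\|^2+\|x_*-x_i\|^2$. We apply the same identity at each new argument, with its own extreme point. The Gaussian decay of $f$ outweighs the branching once $\Delta\gtrsim\sqrt{\min\{d,\log k\}}$. This gives an explicit inversion formula that loses only a factor of $3$.

**Exponential tails.** A step perpendicular to $v$ increases $\|v\|$ by only about $\Delta^2/\|v\|$, which is too little under exponential decay. Here we divide Laplace transforms instead. On a complex line $\{\zeta\theta\}$ through a real direction $\theta$, we localize the divisor $\sum_ie^{\zeta\theta\cdot x_i}$ near the extreme point in that direction. The localized sum is bounded independently of $k$ and is at least $1$ for positive $\zeta$, so it cannot be tiny on a whole disc. A maximum principle shows that these lines are the only ones we need to control.

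**Lower bounds.** The uniform distribution on a sumset $A+B$ can be read as having means $A$ and shape $B$, or the reverse. A good binary code is both separated and sub-Gaussian, so it can play either role. For heavy tails we use a three-point set whose convolution inverse decays exponentially. A small motion of the means can then be absorbed into the shape.

### 1.3 Related Work

**Known shape.** Regev and Vijayaraghavan [RV17] found the threshold $\sqrt{\log k}$ for Gaussians. See [LL22, DK24] for efficient algorithms near it. They also refine coarse estimates at separation $\sqrt{\min\{d,\log k\}}$, by solving equations for means restricted to regions of space. Our outer loop follows theirs, but their equations use the Gaussian density. Kalavasis, Kothari, Li and Zampetakis [KKLZ26] extend the Fourier approach to high dimensions for a known $\mathcal D$ whose transform decays slowly.

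**Unknown and possibly different shapes.** Lloyd's algorithm [LZ16] and sum-of-squares methods [HL18, KSS18, DHPT24] need only tail or moment bounds. Their accuracy is limited by the separation, as the example above shows it must be. Aragam and Yang [AY23] obtain uniform consistency when the components are Gaussian convolutions of measures with compact, well-separated supports. Learning the components in such a model can require super-polynomially many samples [TA23].

**Unknown common shape.** The closest model is the semiparametric location mixture of Bordes, Mottelet and Vandekerkhove [BMV06] and of Hunter, Wang and Hettmansperger [HWH07]; see also [BV14]. These works assume a symmetric shape on the line. They prove identifiability for $k\le3$ outside exceptional parameters, which for $k=2$ include equal weights. Other results use dependent observations [GR16], noise with independent blocks of coordinates [GLL22], or a shape from a known low-dimensional subspace [Chi16]. We know of no earlier result that obtains identifiability from separation and a tail bound alone.

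**Sources of the techniques.** Alternating series that invert a convolution on the line are classical; see [BMV06, BG21]. Using extreme points is the idea behind the Titchmarsh–Lions theorem of supports. Theorem E.1 is a division estimate in the tradition of Ehrenpreis and Malgrange. See [Hör83] for both. What we add is a bound that is uniform over separated point sets. The proof of Theorem E.1 uses the Lie ball [Hua63] and a damping factor similar in purpose to those in proofs of Levinson's log-log theorem [Lev40]. Correcting a statistic so that it is insensitive to a nuisance parameter is standard in semiparametric estimation [CCD+18].

### 1.4 Organization of the Paper

Section 2 states the upper bounds and reduces them to a refinement step. Section 3 carries out this step for sub-Gaussian tails. Appendix A gives pseudocode, and Appendices B and C contain auxiliary and deferred proofs. The lower bounds are in Appendix D. Appendix E treats sub-exponential tails.

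## 2 From Learning to Refinement

Below, $C$ and $c$ are positive universal constants that may change from line to line. They never depend on the constant $C_0$, which is chosen last and is sufficiently large. Logarithms are natural, and running times count operations on real numbers. We set $p=2$ in the sub-Gaussian cases and $p=1$ in the sub-exponential case.

**Theorem 2.1.** *Let $P=\frac1k\sum_j\mathcal D_{\mu_j}$, where $k\ge2$ and the means are $\Delta$-separated in $\mathbb R^d$. Let $\epsilon\in(0,1/2)$. In each case below, there is an algorithm that is given $k,\Delta,\epsilon$ and samples from $P$, and with probability at least $0.9$ outputs $k$ points that are $\epsilon$-close to the means.*

- *(a) $\mathcal D$ is sub-Gaussian and $\Delta\ge C_0\sqrt d$. The algorithm uses $O(kd\log k/\epsilon^2)$ samples and $\mathrm{poly}(k,d,1/\epsilon)$ time.*
- *(b) $\mathcal D$ is sub-Gaussian and $\Delta\ge C_0\sqrt{\log k}$. It uses $O(kd\log k/\epsilon^2+k^3d\log k)$ samples.*
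- *(c) $\mathcal D$ is sub-exponential and $\Delta\ge C_0d\log^2(2d)$. It uses $\mathrm{poly}(d)\,k\log(k/\epsilon)/\epsilon^2$ samples and $\mathrm{poly}(k)\,(d/\epsilon)^{O(d)}$ time.*

**Remark 2.2.** No bound on the diameter of the means is needed. The theorem shows that $P$ determines the means. It then determines $\mathcal D$ too, because the Fourier transform of a finite point set is nonzero on a dense set.

The main step is the following.

**Theorem 2.3.** *In each case of Theorem 2.1, suppose we are given $\eta\in(0,1]$, $\delta\in(0,1/2)$, and points $x_1,\dots,x_k$ with $\|x_j-\mu_j\|\le\eta$ for all $j$. With probability at least $1-\delta$, we can find points $x_j'$ with $\|x_j'-\mu_j\|\le\eta/2$ for all $j$.*

*In cases (a) and (b) this takes $O(kd\log(k/\delta)/\eta^2)$ samples, and in case (a) the time is polynomial in this number. In case (c) it takes $\mathrm{poly}(d)\,k\log(k/(\eta\delta))/\eta^2$ samples and $\mathrm{poly}(k,\log(1/\delta))\,(2d/\eta)^{O(d)}$ time.*

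The starting point comes from clustering. The proof is in Appendix C.

**Lemma 2.4.** *In each case of Theorem 2.1, with probability at least $0.95$ we can find $k$ points that are $1$-close to the means. In cases (a) and (c) this takes $O(kd\log k)$ samples and polynomial time. In case (b) it takes $O(k^3d\log k)$ samples.*

*Proof of Theorem 2.1.* Start from the points of Lemma 2.4, and let $n=\lceil\log_2(1/\epsilon)\rceil$. For $t=0,\dots,n-1$, apply Theorem 2.3 on fresh samples with $\eta=2^{-t}$ and $\delta=2^{t-n}/100$. The total failure probability is at most $0.06$, and the final error is at most $\epsilon$. In cases (a) and (b), the rounds use
$$\sum_{t<n}O\big(kd\,4^t(\log k+n-t)\big)=O(kd\log k/\epsilon^2)$$
samples. The remaining bounds follow by the same summation. ∎

## 3 Solve the Refinement Problem using Extreme Points

The notation and Lemma 3.1 apply to both values of $p$. Let $Z\sim\mathcal D$, $Y\sim P$ and $G\sim\mathcal N(0,I_d)$ be independent. Let $\phi$ be the density of $G$, and let $f$ be the density of $Z+G$. The set $X=\{x_1,\dots,x_k\}$ is $\rho$-separated, where $\rho=\Delta/2$. Put $a=1/100$, $u_i=\mu_i-x_i$ and $D_i(v)=f(v-u_i)-f(v)$. Define
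$$H_\mu(y)=\sum_if(y-\mu_i),\qquad H_X(y)=\sum_if(y-x_i),\qquad \mathcal E(y)=\sum_ie^{-a\|y-x_i\|^p}.$$
Then $H_\mu/k$ is the density of $Y+G$, and $H_\mu(y)=\mathbb E[k\phi(y-Y)]$. Lemma B.1 provides $K=e^{O(d)}$ such that
$$f(v),\ f(v-u_i)\le Ke^{-a\|v\|^p},\qquad |D_i(v)|\le\eta Ke^{-a\|v\|^p},\tag{1}$$
$$H_\mu,\ H_X\le K\mathcal E,\qquad |H_\mu-H_X|\le\eta K\mathcal E,\qquad \|k\phi(y-Y)\|_{L^2}\le\sqrt k\,K\mathcal E(y).\tag{2}$$

Fix $j$. Our aim is to estimate $u_j$. Let $V_1,\dots,V_k$ be the Voronoi partition of $X$, and define
$$\Phi(y)=(y-x_j)\mathbf 1[y\in V_j],\qquad g_i(v)=\Phi(x_i+v)-v\mathbf 1[i=j],\qquad g=\sum_ig_i .$$
For a unit vector $\theta$, let
$$\Lambda_\theta(v)=\sum_b\big(|\theta\cdot v|+\|b\|\big)\,\mathbf 1\big[\|v-b\|\le\|v\|\big],$$
where $b$ runs over the $2(k-1)$ vectors $\pm(x_i-x_j)$ with $i\ne j$, counted with multiplicity. The next lemma, proved in Appendix C, isolates the bias of clustering.

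**Lemma 3.1.** *For any density $f$ with mean zero,*
$$\int\Phi H_\mu=u_j+\int gf+\sum_i\int g_iD_i .$$
*Moreover, $\sum_i|\theta\cdot g_i(v)|\le\Lambda_\theta(v)\le6\|v\|\,(6\|v\|/\rho)^d\,\mathbf 1[\|v\|\ge\rho/2]$.*

The term $\int gf$ does not shrink with $\eta$, so we have to estimate it. For the rest of this section $p=2$.

Let $\mathrm{top}(v)$ be the smallest index $i$ that maximizes $x_i\cdot v$. A *walk from $v$* is a sequence $v_0=v,v_1,\dots,v_m$, with $m\ge0$, such that
$$v_{t+1}=v_t+x_{\mathrm{top}(v_t)}-x_{i_t}\qquad\text{for some }i_t\ne\mathrm{top}(v_t).$$
Its *length* is $m$, its *energy* is $Q=\sum_{t<m}\|v_{t+1}-v_t\|^2$, and its *exit point* is $y=v_m+x_{\mathrm{top}(v_m)}$. For a function $H$, define
$$(\mathcal IH)(v)=\sum_{\text{walks from }v}(-1)^mH(y).$$

**Lemma 3.2 (Inversion formula).** *In cases (a) and (b), every walk from $v$ satisfies*
$$\|y-x_i\|^2\ge\|v\|^2+Q+\|x_{\mathrm{top}(v_m)}-x_i\|^2\qquad\text{for all }i.\tag{3}$$
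*Furthermore, $\mathcal IH_X=f$, and*
$$\sum_{\text{walks from }v}e^{-aQ/2}\le2,\qquad\sum_{\text{walks from }v}e^{aQ/2}\,\mathcal E(y)\le3e^{-a\|v\|^2}.\tag{4}$$

*Proof.* If $s=x_{\mathrm{top}(w)}-x_i$, then $w\cdot s\ge0$, so $\|w+s\|^2\ge\|w\|^2+\|s\|^2$. Applying this at $w=v_0,\dots,v_m$ gives (3).

By Lemma B.2, $\sum_{i\ne l}e^{-a\|x_i-x_l\|^2/2}\le1/2$ for every $l$. By induction, the walks of length $m$ contribute at most $2^{-m}$ to the first sum in (4). Also, (3) gives $\mathcal E(y)\le\frac32e^{-a\|v\|^2-aQ}$. This proves (4).

Finally, the definition of $H_X$ gives
$$f(v)=H_X(v+x_{\mathrm{top}(v)})-\sum_{i\ne\mathrm{top}(v)}f(v+x_{\mathrm{top}(v)}-x_i).$$
Apply this identity $m$ times. We obtain the terms of $\mathcal IH_X(v)$ of length less than $m$, plus a remainder $\pm\sum f(v_m)$ over the walks of length $m$. Since $\|v_m\|^2\ge Q$, the remainder has absolute value at most $K2^{-m}$, which tends to zero. ∎

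We will estimate the corrected quantity $U=\int\Phi H_\mu-\int g\,\mathcal IH_\mu$. By Lemmas 3.1 and 3.2,
$$U-u_j=\sum_i\int g_iD_i-\int g\,\mathcal I(H_\mu-H_X).\tag{5}$$
All these sums and integrals converge absolutely, by (2), (4) and the linear growth of $g$. Both terms in (5) are of order $\eta$. Two claims, proved in Appendix C, show that their coefficients are small.

**Claim 3.3.** *In case (a), $K\Lambda_\theta(v)\le\gamma e^{a\|v\|^2/4}$ for all $v$ and $\theta$, where $\gamma=e^{-a\rho^2/32}$.*

In case (b) the factor $K$ is too costly, so we move $\mathcal I$ onto $g$. The *type* of a walk is the list $\tau=(\mathrm{top}(v_0),i_0,\dots,i_{m-1},\mathrm{top}(v_m))$. It determines the length $m(\tau)$ and the vector $t_\tau=y-v$. Let $R_\tau$ be the set of $v$ from which a walk of type $\tau$ exists. Define
$$F(y)=\Phi(y)-\sum_\tau(-1)^{m(\tau)}(g\mathbf 1_{R_\tau})(y-t_\tau),\qquad F_i(w)=F(x_i+w)-w\mathbf 1[i=j].$$
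The function $F$ depends only on $X$ and $j$. By (3), its defining sum is finite at every $y$. A change of variables gives
$$U=\int FH_\mu,\qquad U-u_j=\sum_i\int F_iD_i.\tag{6}$$

**Claim 3.4.** *In case (b), $\|\theta\cdot F_i(Z+G+u)\|_{L^2}\le\frac1{4k}$ for every $i$, every unit vector $\theta$, and every $u$ with $\|u\|\le1$.*

*Proof of Theorem 2.3 in cases (a) and (b).* From one sample $Y$ we construct a random vector $T$ such that
$$\|\mathbb ET-u_j\|\le\eta/4,\qquad\mathbb E(\theta\cdot T)^2=O(k)\quad\text{for all unit vectors }\theta.\tag{7}$$
By Lemma B.3, $O(kd\log(k/\delta)/\eta^2)$ samples then estimate $\mathbb ET$ within $\eta/4$, with probability $1-\delta/k$. We add the estimate to $x_j$. The same samples serve for every $j$, and a union bound completes the proof.

**Low dimensions.** Draw $v$ independently from the density $q(v)=(a/\pi)^{d/2}e^{-a\|v\|^2}$, and set
$$T=k\Phi(Y+G)-\frac{g(v)}{q(v)}\sum_{\substack{\text{walks from }v\\ e^{aQ/2}\le1/\eta}}(-1)^m\,k\phi(y-Y).\tag{8}$$
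By (4), at most $2/\eta$ walks are retained. Every prefix of a retained walk is retained, so a depth-first search computes $T$ in time $O(kd/\eta)$.

By (2) and (4), the omitted walks contribute at most $3\eta Ke^{-a\|v\|^2}$ in absolute value to $\mathcal IH_\mu(v)$. The same bound holds for $|\mathcal I(H_\mu-H_X)(v)|$. Thus (1), (5) and Claim 3.3 give
$$|\theta\cdot(\mathbb ET-u_j)|\le7\eta\int K\Lambda_\theta(v)e^{-a\|v\|^2}dv\le\eta\gamma e^{O(d)}\le\eta/4 .$$
The last step uses $\rho^2\ge C_0^2d/4$.

The first term of (8) has second moment in direction $\theta$ at most
$$2k\int(\theta\cdot v)^2f(v-u_j)\,dv+2k\int\Lambda_\theta(v)^2Ke^{-a\|v\|^2}dv=O(k).$$
For fixed $v$, Minkowski's inequality with (2) and (4) bounds the $L^2$ norm of the sum in (8) by $3\sqrt k\,Ke^{-a\|v\|^2}$. So the second term has second moment at most
$$9k\int\frac{(K\Lambda_\theta(v))^2e^{-2a\|v\|^2}}{q(v)}\,dv\le k\gamma^2e^{O(d)}\le k .$$
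This proves (7).

**High dimensions.** Set $T=kF(Y+G)$, so that $\mathbb ET=U$ by (6). Since $\nabla\phi(w)=-w\phi(w)$,
$$\int(\theta\cdot F_i)D_i=\int_0^1\mathbb E\big[\theta\cdot F_i(Z+G+tu_i)\;(u_i\cdot G)\big]\,dt .$$
By Cauchy–Schwarz and Claim 3.4, this is at most $\eta/(4k)$ in absolute value. Summing over $i$ in (6) gives the first part of (7). For the second part, Claim 3.4 gives
$$\mathbb E(\theta\cdot T)^2\le2k\,\mathbb E\big(\theta\cdot(Z+G+u_j)\big)^2+2k\sum_i\mathbb E\big(\theta\cdot F_i(Z+G+u_i)\big)^2=O(k).\qquad∎$$

## A Pseudocode of Algorithms

The two procedures below implement Theorem 2.1(a).

**Algorithm 1: Learning via refinement.**

1. Obtain $x_1,\dots,x_k$ from Lemma 2.4, and let $n=\lceil\log_2(1/\epsilon)\rceil$.
2. For $t=0,\dots,n-1$, replace these points by the output of Algorithm 2 with $\eta=2^{-t}$ and $\delta=2^{t-n}/100$.
3. Return $x_1,\dots,x_k$.

**Algorithm 2: One refinement step.**

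1. Draw $\Theta(kd\log(k/\delta)/\eta^2)$ independent triples $Y\sim P$, $G\sim\mathcal N(0,I_d)$, $v\sim q$.
2. For each triple, list the walks from $v$ with $e^{aQ/2}\le1/\eta$. Evaluate (8) for every $j$.
3. For each $j$, combine these values by Lemma B.3 into an estimate $\hat u_j$.
4. Return $x_1+\hat u_1,\dots,x_k+\hat u_k$.

## B Auxiliary Lemmas

Recall that $a=1/100$. Call a random vector $Z$ *tame* if $\mathbb Ee^{4a\|Z\|^p}\le4\cdot5^d$. Let
$$\phi^*(w)=\sup_{\|u\|\le1}\big(\phi(w-u)+\|\nabla\phi(w-u)\|\big).$$

**Lemma B.1.** *If $Z\sim\mathcal D$, then $\mathbb Ee^{4a\|Z\|^p}\le2\cdot5^d$. There is a number $K=e^{O(d)}$, with $K\ge1$, such that $\|\phi^*(v-Z)\|_{L^2}\le Ke^{-a\|v\|^p}$ for every tame $Z$ and every $v$.*

*Proof.* Take a $\frac12$-net of the unit sphere with at most $5^d$ points. Then $\|Z\|\le2\max|\theta\cdot Z|$ over the net. Integrating the tail bound gives $\mathbb Ee^{16a|\theta\cdot Z|^p}\le1+0.32/0.34\le2$. Summing over the net proves the first statement.

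Next, $\phi^*(w)\le Ce^{-2a\|w\|^p}$ and $\|v\|^p\le2\|v-Z\|^p+2\|Z\|^p$. Hence $\phi^*(v-Z)\le Ce^{-a\|v\|^p}e^{2a\|Z\|^p}$. Taking $L^2$ norms proves the second statement. ∎

**Lemma B.2.** *Let $X$ be a $\rho$-separated set of $k$ points in $\mathbb R^d$. A ball of radius $r$ contains at most $(1+2r/\rho)^d$ of them. If $p\in\{1,2\}$ and $\alpha\rho^p\ge16\min\{d,\log k\}$, then for every $y$,*
$$\sum_{x\in X:\ \|x-y\|\ge\rho/2}e^{-\alpha\|x-y\|^p}\le e^{-\alpha\rho^p/8}.$$

*Proof.* The first statement is the usual volume bound. The sum is at most $ke^{-\alpha\rho^p/4}$, which suffices if $\log k\le d$. Otherwise, consider the shells $t\rho/2\le\|x-y\|<(t+1)\rho/2$ for integers $t\ge1$. Shell $t$ has at most $(t+2)^d\le3^{td}$ points, and each contributes at most $e^{-t\alpha\rho^p/4}$. The resulting geometric series has first term and ratio $3^de^{-\alpha\rho^p/4}\le\frac12e^{-\alpha\rho^p/8}$. ∎

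**Lemma B.3 (Median of means).** *Suppose a random vector in $\mathbb R^d$ has variance at most $s^2$ in every direction. Then $O((1+s^2d/\gamma^2)\log(2/\delta))$ independent copies suffice to estimate its mean within $\gamma$, with probability $1-\delta$, in polynomial time.*

*Proof.* Form $O(\log(2/\delta))$ batches, each large enough that its average is within $\gamma/3$ of the mean with probability $0.9$. With probability $1-\delta$, more than half of the averages are this accurate. Output any average that is within $2\gamma/3$ of more than half of them. ∎

For complex vectors, $z\cdot z'=\sum_lz_lz_l'$ has no conjugation, and $\|z\|$ is the Hermitian norm.

**Lemma B.4.** *Let $N\ge d$ be an integer and let $\sigma>0$. Let $\xi$ be the sum of two independent vectors in $\mathbb R^d$, each with density proportional to $(1-\|\cdot\|^2/\sigma^2)_+^N$. Then $\chi(y):=\mathbb Ee^{\mathrm i\xi\cdot y}$ is nonnegative. If $\psi$ is holomorphic and bounded by $1$ on the complex ball of radius $4\sigma$, then for all $y\in\mathbb R^d$,*
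$$\big|\mathbb E[\psi(\xi)e^{\mathrm i\xi\cdot y}]\big|\le w(y):=\min\Big\{1,\Big(\frac{14N}{\sigma\|y\|}\Big)^N\Big\}.$$

*Proof.* The function $\chi$ is the square of a real characteristic function.

For the bound, rescale so that $\sigma=1$ and condition on one summand. Integrate by parts $N$ times in the other summand $\xi'$, in the direction of $y$. There are no boundary terms, since the density vanishes to order $N$ on the unit sphere. By Cauchy's estimate on discs of radius $1$, the $N$-th derivative of $(1-\xi'\cdot\xi')^N\psi$ is at most $N!\,5^N$. The average of $(1-\|\xi'\|^2)^N$ over the unit ball is at least $2^{-d}(3/4)^N\ge(3/8)^N$. Hence the expectation is at most $N!\,(40/3)^N\|y\|^{-N}$ in absolute value. ∎

The next lemma is classical [Hua63]. We include its short proof.

**Lemma B.5 (The Lie ball).** *Let $\Omega\subset\mathbb C^d$ be the convex hull of the points $\zeta\theta$, where $|\zeta|=1$ and $\theta$ is a real unit vector. Then $\Omega$ contains the ball of radius $1/2$ and lies in the closed unit ball, and $|z\cdot z|\le1$ on $\Omega$. A function holomorphic near $\Omega$ attains its maximum modulus over $\Omega$ at one of the points $\zeta\theta$.*

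*Proof.* The upper inclusion is immediate. The lower one follows by splitting $z$ into real and imaginary parts. The rest is clear for $d=1$, so let $d\ge2$ and $z\in\Omega$.

Choose real orthonormal $\theta_1,\theta_2$ whose span contains $\operatorname{Re}z$ and $\operatorname{Im}z$, and put $b=(\theta_1+\mathrm i\theta_2)/2$. Then $z=\alpha b+\beta\bar b$, where $\alpha=2z\cdot\bar b$ and $\beta=2z\cdot b$. These two linear functionals have modulus at most $1$ at each point $\zeta\theta$, hence on $\Omega$. So $|z\cdot z|=|\alpha\beta|\le1$.

Whenever $|\alpha'|=|\beta'|=1$, the point $\alpha'b+\beta'\bar b$ has the form $\zeta\theta$. Therefore the whole bidisc $|\alpha'|,|\beta'|\le1$ lies in $\Omega$. Apply the maximum principle in $\alpha'$ and then in $\beta'$. ∎

## C Deferred Proofs from Sections 2 and 3

*Proof of Lemma 2.4.* We first find points $y_j$ with $\|y_j-\mu_j\|\le\Delta/25$, and then average within their Voronoi cells.

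**Coarse estimates in cases (a) and (c).** Let $R=\Delta/100$. Since $\Delta^p\ge cC_0d$, Lemma B.1 gives $\Pr[\|Z\|\ge t]\le e^{-2at^p}$ for all $t\ge R$. If $y$ is within $R$ of a mean, then $P(B(y,2R))\ge0.9/k$. If $y$ is farther than $4R$ from every mean, then
$$kP(B(y,2R))\le\sum_i\Pr\big[\|Z\|\ge\|y-\mu_i\|/2\big]\le0.1 .$$
Here at most one mean is closer to $y$ than $\Delta/2$, and Lemma B.2 handles the others.

Draw $O(k\log k)$ candidates from $P$, so that each mean has a candidate within $R$. Using $O(k\log k)$ fresh samples, keep the candidates $y$ for which $B(y,2R)$ has empirical mass at least $0.5/k$. By Chernoff bounds, with probability $0.98$ every kept point is within $4R$ of a mean and every mean is within $R$ of a kept point. A maximal $(\Delta/2)$-separated subset of the kept points gives the $y_j$.

**Coarse estimates in case (b).** Intersections of $k$ halfspaces form a class of VC dimension $O(kd\log k)$ [BEHW89]. For a class of VC dimension $V$, the expected uniform deviation of the empirical measure of $n$ samples is $O(\sqrt{V/n})$ [Ver18, Section 8.3]. So $O(k^3d\log k)$ samples make the deviation at most $1/(8k)$ with probability $0.98$.

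Choose any mixture $P'$ that satisfies the hypotheses of case (b) and is within $1/(8k)$ of the empirical measure on this class. Let $y_1,\dots,y_k$ be its means. Suppose some $y_j$ is farther than $\Delta/25$ from every $\mu_i$. Let $S$ be the set of points at least as close to $y_j$ as to each $\mu_i$. The tail bound gives
$$P'(S)\ge(1-2ke^{-c\Delta^2})/k,\qquad P(S)\le2e^{-c\Delta^2}.$$
This contradicts $|P(S)-P'(S)|\le1/(4k)$. So each $y_j$ is within $\Delta/25$ of a mean. Distinct $y_j$ are near distinct means, because the $y_j$ are $\Delta$-separated.

**Averaging.** Let $W_1,\dots,W_k$ be the Voronoi partition of the $y_j$. Suppose $\mu_i+Z\in W_l$ with $l\ne i$, and put $b=y_l-y_i$. Then $Z\cdot b/\|b\|\ge\|b\|/2-\Delta/25\ge\|b\|/4$. This event has probability at most $2e^{-c\|b\|^p}$. By Cauchy–Schwarz and Lemma B.2, for $r\in\{0,1,2\}$ and every unit vector $\theta$,
$$\Big|k\,\mathbb E\big[(\theta\cdot(Y-\mu_j))^r\mathbf 1[Y\in W_j]\big]-\mathbb E(\theta\cdot Z)^r\Big|\le C\sum_{i\ne j}\|y_i-y_j\|^2e^{-c\|y_i-y_j\|^p}\le0.1 .$$
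Thus $P(W_j)\ge0.9/k$. Conditioned on $W_j$, the vector $Y$ has mean within $1/2$ of $\mu_j$ and variance $O(1)$ in every direction. With high probability, $O(kd\log k)$ fresh samples put $\Omega(d\log k)$ points in every cell. Lemma B.3 then estimates all the conditional means within $1/2$. This stage succeeds with probability $0.98$. ∎

*Proof of Lemma 3.1.* Since $f$ has mean zero,
$$\int\Phi H_\mu=\sum_i\int\Phi(x_i+v)f(v-u_i)\,dv=u_j+\sum_i\int g_i\,(f+D_i).$$
This is the stated identity. Next,
$$g_i(v)=(v+x_i-x_j)\mathbf 1[x_i+v\in V_j]\quad(i\ne j),\qquad g_j(v)=-v\sum_{i\ne j}\mathbf 1[x_j+v\in V_i].$$
The event $x_i+v\in V_j$ implies $\|v-b\|\le\|v\|$ for $b=x_j-x_i$. The event $x_j+v\in V_i$ implies the same for $b=x_i-x_j$. Hence $\sum_i|\theta\cdot g_i|\le\Lambda_\theta$.

A nonzero term of $\Lambda_\theta(v)$ has $\rho\le\|b\|\le2\|v\|$, so it is at most $3\|v\|$. By Lemma B.2, there are at most $2(1+4\|v\|/\rho)^d\le2(6\|v\|/\rho)^d$ such terms. ∎

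*Proof of Claim 3.3.* We may assume $\|v\|\ge\rho/2$. Since $d\le4\rho^2/C_0^2$, each of $\log K$, $\log(6\|v\|)$ and $d\log(6\|v\|/\rho)$ is $O(\|v\|^2/C_0)$. So Lemma 3.1 gives $K\Lambda_\theta(v)\le e^{a\|v\|^2/8}\le\gamma e^{a\|v\|^2/4}$. ∎

*Proof of Claim 3.4.* Let $W=Z+G+u$. In every direction, its tails are at most $Ce^{-ct^2}$.

Fix a type $\tau$ of length $m$, and put $s=t_\tau-x_i$ and $v=W-s$. By Lemma 3.1, the contribution of $\tau$ to $\theta\cdot F_i(W)$ has absolute value at most
$$\sum_b\big(|\theta\cdot W|+\|s\|+\|b\|\big)\mathbf 1[E_b],\qquad E_b=\{v\in R_\tau,\ \|v-b\|\le\|v\|\}.$$
On $E_b$, the walk of type $\tau$ from $v$ exits at $x_i+W$. By (3),
$$\|W\|^2\ge\|W-s\|^2+m\rho^2\qquad\text{and}\qquad\|W\|\ge\|W-s-b\|.$$
Equivalently, $2W\cdot s\ge\|s\|^2+m\rho^2$ and $2W\cdot(s+b)\ge\|s+b\|^2$. The vectors $s$ and $b$ are not random. So on $E_b$ the point $W$ lies in a fixed halfspace whose distance from the origin is
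$$\lambda=\max\{\|s\|/2,\ \sqrt m\,\rho,\ \|s+b\|/2\}.$$
(If $s=0$ and $m\ge1$, then $E_b$ is empty.)

We have $\|s\|\le2\lambda$ and $\rho\le\|b\|\le4\lambda$, so $\lambda\ge\frac\rho4\sqrt{m+1}$. By Cauchy–Schwarz, the term for $b$ has $L^2$ norm at most $C(1+\lambda)e^{-c\lambda^2}\le Ce^{-c(m+1)\rho^2}$. The same argument with $s=0$ and $m=0$ bounds each term of $\Lambda_\theta(W)$, which dominates $|\theta\cdot g_i(W)|$.

There are fewer than $2k$ vectors $b$ and at most $k^{2m+1}$ types of length $m$. Since $\rho^2\ge\frac14C_0^2\log k$,
$$\|\theta\cdot F_i(W)\|_{L^2}\le C\sum_{m\ge0}\big(k^2e^{-c\rho^2}\big)^{m+1}\le\frac1{4k}.\qquad∎$$

## D Proof of Lower Bounds

**Theorem D.1.** *There is a constant $c>0$ with the following property. Let $d\ge1$, let $k\ge2$ be a power of two, and let $\Delta=c\sqrt{\min\{d,\log k\}}$. There are sub-Gaussian $\mathcal D,\mathcal D'$ and $\Delta$-separated sets $\{\mu_j\},\{\mu_j'\}$ of $k$ points in $\mathbb R^d$ such that*

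- $\frac1k\sum_j\mathcal D_{\mu_j}=\frac1k\sum_j\mathcal D'_{\mu_j'}$, *and*
- $\|\mu_i-\mu_j'\|\ge\Delta$ *for all $i,j$.*

*Proof.* **A separated sub-Gaussian set.** Let $m$ be the largest even integer at most $\min\{d,2\log_2k\}$. Suppose first that $m\ge40$.

A random subspace of $\mathbb F_2^m$ of dimension $m/2$ contains a given nonzero vector with probability at most $2^{-m/2}$. The same holds for its dual. At most $2^{0.47m}$ vectors have weight at most $m/10$, and $2\cdot2^{-0.03m}<1$. So there is a subspace that, together with its dual, has minimum distance greater than $m/10$.

View this subspace as a set $\mathcal C\subset\{\pm1\}^m\subset\mathbb R^d$. It is $(\sqrt m/2)$-separated, and its size $2^{m/2}$ divides $k$. Let $Z$ be uniform on $\mathcal C$. By the dual distance, any $\lfloor m/10\rfloor$ of its $m$ coordinates are independent uniform signs. In particular $\mathbb EZ=0$.

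For even $r\le m/10$, the $r$-th moment of $\theta\cdot Z$ equals that of a sum of independent signs, so $\|\theta\cdot Z\|_{L^r}\le\sqrt r$. For $r>m/10$, we have $\|\theta\cdot Z\|_{L^r}\le\sqrt m\le\sqrt{10r}$. By Markov's inequality, both $c_1Z$ and $2c_1Z$ are sub-Gaussian for a small universal $c_1$.

If $m<40$, reset $m=1$ and take $\mathcal C=\{\pm1\}$, which has the same properties. In either case $m\ge c\min\{d,\log k\}$.

**Exchanging the means and the shape.** Put $A=c_1\mathcal C$ and $B=2c_1\mathcal C$. Let $S$ be any $(10c_1\sqrt m)$-separated set of $k/|\mathcal C|$ points. Take the means $S+A$ with shape $\mathrm{Unif}(B)$, and the means $S+B$ with shape $\mathrm{Unif}(A)$. Both mixtures equal $\mathrm{Unif}(S)*\mathrm{Unif}(A)*\mathrm{Unif}(B)$.

Both sets of means are $(c_1\sqrt m/2)$-separated. The sets $A$ and $B$ lie on spheres of radii $c_1\sqrt m$ and $2c_1\sqrt m$. Hence $S+A$ and $S+B$ are at distance at least $c_1\sqrt m$. ∎

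Call a positive $C^1$ density $f$ on $\mathbb R$ *slowly decaying* if $|f'|/f$ is bounded and
$$\sup_{x,y}\ e^{-\alpha|y|}\,\frac{f(x-y)}{f(x)}<\infty\qquad\text{for every }\alpha>0 .$$
The Cauchy density is slowly decaying. So is any density proportional to $\exp(-\psi(\sqrt{1+x^2}))$, where $\psi$ is smooth, increasing and concave with $\psi(t)=o(t)$. This includes tails like $e^{-t^p}$ for $p<1$, and even $e^{-t/\log t}$.

**Theorem D.2.** *Let $f$ be slowly decaying, let $\Delta>0$, and let $\gamma\in(0,1)$. There are a density $\tilde f$ with $|\tilde f-f|\le\gamma f$ and two different $\Delta$-separated triples $\{\mu_j\},\{\mu_j'\}$, each summing to zero, such that*
$$\sum_{j=1}^3\tilde f(x-\mu_j)=\sum_{j=1}^3f(x-\mu_j')\qquad\text{for all }x .$$
*If $f$ has mean zero, then so does $\tilde f$.*

*Proof.* The polynomial $1+z+z^3$ has no root on the unit circle. Indeed, three unit vectors sum to zero only if they are $120^\circ$ apart. This would make $z$ and $z^3$ both primitive cube roots of unity, which is impossible. So near the circle $1/(1+z+z^3)=\sum_{n\in\mathbb Z}c_nz^n$, with $|c_n|\le Ce^{-c|n|}$.

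Let $\{\mu_j\}=\Delta\cdot(\{0,1,3\}-\frac43)$ and $\iota=\sum_nc_n\delta_{(n+4/3)\Delta}$. Then $\iota*\sum_j\delta_{\mu_j}=\delta_0$. For small $s>0$, put $\mu_j'=(1+s)\mu_j$ and
$$r(x)=\sum_j\big[f(x-\mu_j')-f(x-\mu_j)\big],\qquad\tilde f=f+\iota*r .$$
The required identity follows by convolving $\tilde f$ with $\sum_j\delta_{\mu_j}$.

Since $|f'|/f$ is bounded, $|r|\le O(s)f$. The second condition on $f$, with $\alpha<c/\Delta$, then gives $|\iota*r|\le O(s)f$. The implied constants depend only on $f$ and $\Delta$. Also $\int r=0$. So for small $s$, the function $\tilde f$ is a density with $|\tilde f-f|\le\gamma f$. The last statement follows by taking means in the identity. ∎

The two triples are not translates of each other, so no convention for centering the shape removes the ambiguity. Convolving both with a widely separated set extends the theorem to every $k$ divisible by $3$.

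## E Extension to Sub-Exponential Mixtures

Write $\mathcal Lh(z)=\int h(v)e^{z\cdot v}dv$ for the Laplace transform. The following estimate takes the place of Lemma 3.2.

**Theorem E.1.** *Let $X\subset\mathbb R^d$ be finite, nonempty and $1$-separated. Suppose that $\int|h(v)|e^{2\|v\|}dv<\infty$ and*
$$\Big|\sum_{x\in X}h(y-x)\Big|\le e^{-2\,\mathrm{dist}(y,X)}\qquad\text{for all }y .$$
*Then $|\mathcal Lh(z)|\le\exp(Cd\log^2(2d))$ for all $z\in\mathbb C^d$ with $\|z\|\le1/4$.*

The bound depends neither on $|X|$ nor on the value of the integral. We first use it to finish the algorithm.

### E.1 Proof of Theorem 2.3 in Case (c)

We keep the notation of Section 3, with $p=1$. Let $\omega(y)=e^{-a\,\mathrm{dist}(y,X)/4}$. By Lemma B.2, $\mathcal E\le2\omega^2$.

**Fitting a shape.** Let $\Gamma$ be the set of points of the grid $(\eta/\sqrt d)\mathbb Z^d$ at which $\omega\ge\eta/2$. Then $|\Gamma|\le k(2d/\eta)^{O(d)}$. By (2) and Lemma B.3, $O(k\log(|\Gamma|/\delta)/\eta^2)$ samples give, with probability $1-\delta/3$, estimates $\hat H$ such that $|\hat H-H_\mu|\le K\eta\omega$ on $\Gamma$.

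Choose $R=O(d+\log(1/\eta))$ such that $\Pr[\|Z\|>R]\le\eta^2/4$. For a random vector $\tilde Z$, let $\tilde f$ be the density of $\tilde Z+G$, and let $\tilde H=\sum_i\tilde f(\cdot-x_i)$. We look for a tame $\tilde Z$, supported on grid points of norm at most $R+1$, such that
$$|\tilde H-\hat H|\le7K\eta\omega\quad\text{on }\Gamma .$$
This is a linear program in the law of $\tilde Z$, of size $k(2d/\eta)^{O(d)}$.

The program is feasible. To see this, round $Z$ to the nearest grid point when $\|Z\|\le R$, and replace it by $0$ otherwise. The result is tame. By Lemma B.1 and Cauchy–Schwarz, each of the two operations changes $f(v)$ by at most $K\eta e^{-a\|v\|}$. So for this choice $|\tilde H-H_X|\le4K\eta\omega$. Also $|H_X-\hat H|\le3K\eta\omega$ on $\Gamma$, by (2).

Now let $\tilde Z$ be any solution. We claim that
$$|\tilde H-H_X|\le CK\eta\omega\quad\text{on all of }\mathbb R^d.\tag{9}$$
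On $\Gamma$ this holds with $C=10$. By Lemma B.1, both $\tilde H-H_X$ and its gradient are bounded by $4K\omega^2$. This proves (9) wherever $\omega\le\eta$. Every other point is within $\eta/2$ of $\Gamma$, and there the gradient bound proves (9).

Let $h=\tilde f-f$, so that $|h(v)|\le2Ke^{-a\|v\|}$. Scale space by the factor $a/8$ and apply Theorem E.1 to (9). We obtain $L=Cd\log^2(2d)$ such that
$$|\mathcal Lh(z)|\le\eta e^L\qquad\text{for }\|z\|\le a/32 .$$
We may enlarge the constant in $L$. Then (1) and Lemma B.1 show that on the same ball $|\mathcal LD_i|\le\eta e^L$, and that the transforms of $\tilde f$ and $f(\cdot-u_i)$ are at most $e^L$.

**Removing high frequencies.** Apply Lemma B.4 with $N=\lceil L\rceil$ and $\sigma=a/128$. We have $\chi(y)\ge1-2\sigma^2\|y\|^2/d\ge1/2$ on $[-1,1]^d$, so $\int\chi\ge1$. Let $\kappa=\chi/\int\chi$. This is a symmetric probability density with $\kappa\le w$. For integrable $\psi$,
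$$(\psi*\chi)(v)=\mathbb E\big[e^{\mathrm i\xi\cdot v}\mathcal L\psi(-\mathrm i\xi)\big].$$
Lemma B.4 therefore gives
$$|h*\kappa|,\ |D_i*\kappa|\le\eta e^Lw,\qquad\tilde f*\kappa,\ f(\cdot-u_i)*\kappa\le e^Lw.\tag{10}$$

Let $r_0=14e^3N/\sigma$. If the constant in $L$ is large enough, integration in polar coordinates gives
$$\int_{\|v\|\ge r_0}\|v\|^{2d+2}w(v)\,dv\le d\,2^d\,r_0^{3d+2}e^{-3N}\le e^{-L}/100.\tag{11}$$
For large $C_0$ we have $\rho/2\ge r_0$. Lemma 3.1 then gives $\Lambda_\theta(v)\le\|v\|^{d+1}\mathbf 1[\|v\|\ge r_0]$.

**The estimator.** Draw a fresh $Y\sim P$ and, independently, $S\sim\kappa$, $G$ and $\tilde Z$. Set
$$T=k\Phi(Y+G+S)-g(\tilde Z+G+S).$$
Lemma 3.1, applied to the density $f*\kappa$, gives
$$\mathbb ET-u_j=\sum_i\int g_i\,(D_i*\kappa)-\int g\,(h*\kappa).$$
By (10) and (11), this vector has norm at most $\eta/50$. Also $\mathbb E\|S\|^2\le r_0^2+1$ by (11). Hence
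$$\mathbb E(\theta\cdot T)^2\le Ck\,\mathbb E\big(\theta\cdot(Z+G+S+u_j)\big)^2+Cke^L\int\Lambda_\theta^2\,w=O(kN^2).$$
By Lemma B.3, $O(kdN^2\log(k/\delta)/\eta^2)$ samples estimate $\mathbb ET$ within $\eta/4$ for every $j$, with probability $1-\delta/3$. Adding the estimates to the $x_j$ completes the step.

**Runtime.** We draw $S$ by rejection from the density proportional to $w$. The acceptance probability is at least $1/\int w\ge(2d)^{-O(d)}$, so capping the number of trials costs failure probability at most $\delta/3$. Together with the linear program, this gives the stated time. ∎

### E.2 Proof of Theorem E.1

The function $\mathcal Lh$ is holomorphic on $\{\|\operatorname{Re}z\|<2\}$. We first show that it cannot be large throughout a small ball around a point $\zeta_0\theta$.

**Lemma E.2.** *Assume the hypotheses of Theorem E.1. Let $\theta$ be a real unit vector, let $|\zeta_0|\le1$, put $t=\operatorname{Re}\zeta_0$, and let $0<\sigma\le t/16$. If $|\mathcal Lh|\ge M\ge1$ on the complex ball of radius $5\sigma$ around $\zeta_0\theta$, then*
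$$\log M\le Cd\log^2(d/\sigma)/t .$$

*Proof.* Write $y=y_1\theta+y_\perp$ with $y_\perp\perp\theta$. Translating $X$ does not affect the hypotheses, so we may assume that $0\in X$ and $x_1\le0$ for all $x\in X$. Then $H=\sum_xh(\cdot-x)$ satisfies $|H(y)|\le\min\{1,e^{-2y_1}\}$.

Take $\xi$, $\chi$ and $w$ from Lemma B.4 on the space $\theta^\perp$, with $N=d+1$. When $d=1$, take $\xi=0$ and $\chi=w=1$. Define
$$A(\zeta)=\sum_{x\in X}\chi(x_\perp)e^{\zeta x_1}.$$
We establish three facts, for a number $B=(d/\sigma)^{Cd}$.

*First, $A(2)\ge1$.* All terms are nonnegative, and $x=0$ contributes $1$.

*Second, $|A(\zeta)|\le B$ when $\operatorname{Re}\zeta\ge t/2$.* The term for $x$ is at most $w(x_\perp)e^{-\sigma|x_1|}$. This function varies by a factor of at most $2$ on a ball of radius $1/2$. Such balls around the points of $X$ are disjoint, and each has volume at least $d^{-d/2}$. Hence
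$$|A(\zeta)|\le2d^{d/2}\int w(y_\perp)e^{-\sigma|y_1|}dy\le B .$$

*Third, $|A(\zeta)|\le B/M$ when $|\zeta-\zeta_0|\le\sigma$.* We have $\mathcal LH(z)=\mathcal Lh(z)\sum_xe^{z\cdot x}$. Divide by $\mathcal Lh(z)$, set $z=\zeta\theta+\mathrm i\xi$, and average over $\xi$:
$$A(\zeta)=\int H(y)e^{\zeta y_1}\ \mathbb E\Big[\frac{e^{\mathrm i\xi\cdot y_\perp}}{\mathcal Lh(\zeta\theta+\mathrm i\xi)}\Big]dy .$$
By Lemma B.4, the expectation has modulus at most $w(y_\perp)/M$. Since $\sigma\le\operatorname{Re}\zeta\le3/2$, the integral over $y_1$ contributes at most $1/\sigma+2$. The third fact follows.

The map $\beta(\zeta)=(\zeta-\zeta_0)/(\zeta-\zeta_0+t)$ takes the half-plane $\operatorname{Re}\zeta>t/2$ onto the unit disc. If $|\beta(\zeta)|\le\sigma/2$, then $|\zeta-\zeta_0|\le\sigma$. Also
$$1-|\beta(2)|^2=\frac{4t-t^2}{4+(\operatorname{Im}\zeta_0)^2}\ge\frac{3t}5,$$
so $|\beta(2)|\le e^{-t/4}$. Hadamard's three-circles theorem, applied to $A\circ\beta^{-1}$, gives
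$$1\le A(2)\le B\,M^{-t/(4\log(2/\sigma))}.$$
Taking logarithms proves the lemma. ∎

It remains to show that if $\mathcal Lh$ is large somewhere, then it is large on a ball of this kind, with $t$ not too small.

*Proof of Theorem E.1.* **Choosing a radius.** Let $\Omega$ be the Lie ball, and let $m(r)=\log^+\max_{r\Omega}|\mathcal Lh|$. Since $\frac12\Omega$ contains the ball of radius $1/4$, it suffices to bound $m(1/2)$. We may assume that it is positive.

Choose $r\in[1/2,1)$ to maximize $(1-r)^{10}m(r)$. Put $m=m(r)$ and $\delta=(1-r)/40$. By maximality,
$$m(1/2)\le C\delta^{10}m,\qquad m(r+2\delta)\le0.95^{-10}m\le2m .$$
So it suffices to prove $\delta^{10}m\le Cd\log^2(2d)$. Let $\ell=\log(2/\delta)$, which exceeds $5$. If $m<8\ell$, we are done. Otherwise let $n=\lfloor m/(4\ell)\rfloor$, so that $n\ge m/(8\ell)$.

**Staying away from imaginary directions.** Let $s=r+\delta$, and define
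$$J(z)=\mathcal Lh(z)\,(1+z\cdot z/s^2)^n .$$
By Lemma B.5, $|1+z\cdot z/s^2|$ is at least $\delta$ on $r\Omega$ and at most $5$ on $\Omega$. By the same lemma, $|J|$ attains its maximum over $s\Omega$ at a point $z_0=\zeta_0\theta$ with $|\zeta_0|=s$. After changing the signs of both $\zeta_0$ and $\theta$ if necessary, $t=\operatorname{Re}\zeta_0\ge0$. Since $|1+\zeta_0^2/s^2|=2t/s\le4t$,
$$e^m\delta^n\le|J(z_0)|\le e^{2m}(4t)^n .$$
It follows that
$$t\ge\tfrac\delta4e^{-m/n}\ge c\delta^9,\qquad|J(z_0)|\ge e^{m-n\ell}\ge e^{3m/4}.$$

**Finding a ball where the transform is large.** We have $5^n\le e^{n\ell}\le e^{m/4}$. So on $(s+\delta)\Omega$,
$$|J|\le e^{9m/4}\le e^{2m}|J(z_0)| .$$
The function $\lambda\mapsto\log\max_{\lambda\Omega}|J|$ is convex in $\log\lambda$, by the three-circles theorem on complex lines through the origin. Therefore $|J|\le e|J(z_0)|$ on $(s+\frac\delta{4m})\Omega$. This set contains the ball of radius $\delta/(8m)$ around $z_0$.

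By the Schwarz lemma, $|J|\ge\frac12|J(z_0)|$ on the ball of radius $\delta/(64m)$ around $z_0$. On that ball,
$$|\mathcal Lh|\ge\tfrac12e^{3m/4}5^{-n}\ge e^{m/4}.$$

**Conclusion.** Apply Lemma E.2 with $M=e^{m/4}$ and $\sigma=c\delta^9/m$, for a small enough $c$. We get
$$m\le Cd\,\delta^{-9}\log^2(dm/\delta).$$
Put $x=\delta^{10}m/d$, and assume $x\ge1$, since otherwise we are done. As $\delta\log^2(1/\delta)$ is bounded,
$$x\le C\delta\log^2(d^2x/\delta^{11})\le C\big(\log^2(2d)+\log^2x\big).$$
Hence $x\le C\log^2(2d)$, as required. ∎

### E.3 Examples

We return to the one-dimensional examples of [QGR+22], now with the shape withheld.

- **Gaussian, logistic and Laplace distributions.** All three are log-concave with bounded variance. After a fixed rescaling, a single algorithm learns the means of any such mixture at constant separation. It uses $\tilde O(k/\epsilon^2)$ samples and polynomial time.
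- **Scale mixtures.** Suppose we observe $\lambda_jV$, where $j$ is uniform and $V>0$ has an unknown law whose centered logarithm is sub-exponential up to a constant scale. Exponential distributions are one example. Taking logarithms, we learn all ratios $\lambda_i/\lambda_j$ to any accuracy, provided that consecutive scales differ by a large constant factor.
- **Linear regressions on the line.** Suppose we observe pairs $(x,w_jx+Z)$, where $x$, $j$ and $Z$ are independent, $Z$ is unknown and sub-exponential, and $\Pr[|x|\ge1]=\Omega(1)$. Given $|x|\ge1$, the ratio $w_j+Z/x$ is a mixture of translates of a sub-exponential distribution. So constant separation of the slopes suffices.
- **Cauchy distribution.** By Theorem D.2, even knowing that the shape is pointwise within one percent of the Cauchy density does not determine the locations, however large the separation.
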